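# Signed rejection sampling: inference for general statistics at the effective sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis about a reweighted distribution can be tested by rejection sampling followed by an off-the-shelf test. This retains about $n/C$ of the $n$ observations, where $C$ bounds the weights. For estimating a mean, the same data are worth at least $n/\kappa$ observations, where $\kappa$ is a conditional second moment of the weights and may be far smaller than $C$. We show that the larger sample size applies to general statistics. Our method averages over all rejection samples while allowing acceptance probabilities to exceed one. Every statistic then has a weighted version with the same mean and no larger variance. If no single observation is influential, its whole distribution on $(1-\epsilon)n/\kappa$ observations can be reproduced asymptotically, so that a test keeps both its level and its power. The error bound is dimension-free and permits weights estimated at doubly robust rates. We prove that $n/\kappa$ cannot be improved. We also prove that, in the worst case, every black-box method of subexponential cost fails beyond $n/C$.

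## 1 Introduction

Many hypotheses concern a distribution $Q$ that is related by reweighting to the distribution $P$ of the data. Examples arise in surveys, in the evaluation of new policies and in sequentially randomised trials. In the simplest case, each observation $X$ carries a variable of interest $Z$ and a known weight $r=r(X)\ge 0$, and $\mathbb E_Q f(Z)=\mathbb E_P\{r f(Z)\}$ for all bounded $f$.

The analyst has two options. Inverse probability weighting (IPW) uses all the data, but each new statistic must be reweighted and calibrated separately. Rejection sampling keeps each observation with probability $r/C$, where $r\le C$. It yields an iid sample from $Q$, to which any test applies, but it can discard nearly everything.

Guo and Shah (2023, §4.2) seek the advantages of both. They average the p-values from repeated rejection samples and calibrate the average by rank-transformed subsampling. In their simulations this is at least as powerful as an IPW test. Their power theory compares the procedure with an oracle that calibrates the same average. It leaves open a more basic question: **for a general test, how many observations from $Q$ are $n$ observations from $P$ worth?**

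For means, the answer is at least $n/\kappa$, where

$$\kappa=\operatorname*{ess\,sup}_z\ \frac{\mathbb E_P(r^2\mid Z=z)}{\mathbb E_P(r\mid Z=z)}. \tag{1}$$

When $r$ is independent of $Z$, this is the design effect $\mathbb E_P r^2$ of Kish (1965). When $Z$ determines $r$, it is the largest weight. In causal problems the weights depend on covariates that are absent from $Z$, and the gap between $\kappa$ and $C$ can be large.

**Example 1** (Multi-stage trial). At each of $s$ stages, a binary treatment is given with probability $1/4$ or $3/4$, depending on the patient's history. The target is the trial in which each treatment is decided by a fair coin. Then $C=2^s$ and $\mathbb E_P r^2=(4/3)^s$. If the conditional law of $Z$ given $r$ has density at most $2$ with respect to $Q$, then $\kappa\le 2(4/3)^s$. With ten stages, $C=1024$ and $\kappa<36$.

The next example suggests how the gap might be closed.

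**Example 2** (Acceptance probabilities above one). Let $f$ be bounded, with mean zero and variance one under $Q$. Accept observation $i$ with probability $w_i=p\,r(X_i)$, and sum $f(Z_i)/\sqrt{np}$ over the accepted points. Given the data, the sum has variance

$$\frac1{np}\sum_{i=1}^n w_i(1-w_i)f(Z_i)^2\ \to_p\ 1-p\,\mathbb E_P(r^2f^2)\ \ge\ 1-p\kappa .$$

Once some $w_i$ exceed one, the sampling scheme does not exist and some summands are negative. The limit nevertheless stays positive for all $p<1/\kappa$.

We show that this cancellation is a general phenomenon, which requires neither linearity nor asymptotic normality.

### 1.1 Existing proposals and related literature

Thams et al. (2023) formulate testing under distributional shift. They justify rejection sampling for bounded weights, and resamples of size $o(\sqrt n)$ for weights with a finite marginal second moment. Block and Polyanskiy (2023) determine the cost of approximate rejection sampling. Proposition 1 of Guo and Shah (2023) allows a general statistic with estimated weights, provided that their expected $L^1$ error is $o(n^{-1})$. Averaging over resamples also appears in survey sampling (Hinkins et al., 1997) and cost-sensitive learning (Zadrozny et al., 2003). All these methods produce datasets that imitate a sample from $Q$.

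Another line of work reweights particular statistics, following Horvitz and Thompson (1952) and Robins et al. (1994). It includes tests of independence (Tenzer et al., 2019), of distributional treatment effects (Martinez-Taboada et al., 2023) and of goodness of fit (Hou and Xia, 2026). To our knowledge, no earlier result transfers the distribution of a general statistic at sample size $n/\kappa$.

Several of our tools have precedents.

- Signed mixtures are used for extrapolation by Good and Toulmin (1956), and for quantum error mitigation by Temme et al. (2017).
- Our variance bound is a short tensorisation argument of the kind used for maximal correlation (Witsenhausen, 1975). It is related to the $\chi^2$ description of the less noisy order on channels (Makur and Polyanskiy, 2018).
- Our main theorem is a non-Gaussian counterpart of the fact that the second quantisation of a contraction preserves positivity (Nelson, 1973). Its proof uses the smoothing and replacement strategy of Mossel et al. (2010).
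- In place of hypercontractivity, whose constants depend on the sample space, we use a fourth-moment bound in the spirit of Bourgain (1980) and Keevash et al. (2024).

### 1.2 Main contributions and organisation of the paper

Section 2 introduces signed rejection sampling. Section 3 establishes the following.

1. Every statistic can be reweighted at sample size $n/\kappa$, with no bias and no increase in variance (Theorem 1).
2. Every statistic whose leave-one-out values are close together can be reproduced in distribution at sample size $(1-\epsilon)n/\kappa$, under the null and under alternatives (Theorem 2). This is our main result.
3. No method can improve on $n/\kappa$ (Theorem 3). In the worst case, no resampling scheme can improve on $n/C$, even with subexponentially many resamples (Theorem 4).

Section 4 treats generalised conditional independence, estimated weights and minimax testing. Section 5 discusses limitations. The proofs are in the appendix.

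## 2 Method

### 2.1 Setup

Let $X_1,\dots,X_n$ be iid from $P$, and let $Q$ be a distribution on $\mathcal Z$. All spaces are standard Borel, and we write $Pf=\int f\,dP$. A *weighting kernel* $K$ measurably assigns to each $x$ a finite signed measure $K(x,\cdot)$ on $\mathcal Z$, whose total variation is $P$-integrable. We regard $Kf(X)=\int f(z)K(X,dz)$ as an estimate of $Qf$. The IPW kernel is

$$K(X,\cdot)=r\,\delta_Z. \tag{2}$$

For a second example, suppose that $X$ includes a history $H$ and a finitely-valued treatment $A$ with propensity $\pi(a\mid H)>0$. Let $m(\cdot\mid H,A)$ be the conditional law of $Z$. Drawing the treatment from a fixed distribution $q$ corresponds to the weight $r=q(A)/\pi(A\mid H)$. The augmented kernel is

$$K(X,\cdot)=r\{\delta_Z-m(\cdot\mid H,A)\}+\sum_a q(a)\,m(\cdot\mid H,a). \tag{3}$$

Below, $f$ ranges over bounded measurable functions. The *bias* of $K$ is the smallest $\beta$ such that $|PKf-Qf|\le\beta\,(Qf^2)^{1/2}$ for all $f$. Kernels (2) and (3) have $\beta=0$.

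**Condition 1** (Design effect). For some $\kappa\ge1$ and all $f$, $P(Kf)^2\le\kappa\,Qf^2$.

**Condition 2** (Fourth moment). For some $M\ge1$ and all $f$, $P(Kf)^4\le M^4\kappa^3\,Qf^4$.

We call the smallest $\kappa$ in Condition 1 the design effect. For (2) it equals (1). For (3) it is no larger, because augmentation subtracts an orthogonal projection from $rf(Z)$. For (2), Condition 2 holds whenever the weights are bounded. Both conditions concern only the estimation of means.

### 2.2 Signed rejection sampling

**Signed averaging.** Let the symbol $*$ stand for a discarded observation, and put $\mathcal Y=\mathcal Z\cup\{*\}$. A function $g$ of a finite sample becomes a function on $\mathcal Y^n$ if we ignore the stars. For $p\in(0,1]$, define

$$V_i=pK(X_i,\cdot)+\{1-pK(X_i,\mathcal Z)\}\delta_*,\qquad \tilde g=\int g\;d(V_1\otimes\dots\otimes V_n). \tag{4}$$

For the IPW kernel, with $w_i=p\,r(X_i)$, this reads

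$$\tilde g=\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}w_i\prod_{i\notin S}(1-w_i)\ g(Z_S). \tag{5}$$

If every $w_i\le1$, then $\tilde g$ is the average of $g$ over infinitely many rejection samples. We use the same formula when some $w_i>1$. If $g$ is a sum over points, $\tilde g$ is the Horvitz–Thompson sum. If $g$ is a sum over pairs, $\tilde g$ is a weighted U-statistic.

**Isotonic projection.** Let $T$ be a possibly randomised statistic of $k$ observations, with values in $[0,1]$. It may be a p-value, or any real statistic after a monotone transformation. For a sample $z$ of at least $k$ points, let $F_z$ be the distribution function of $T$ applied to $k$ of them, drawn without replacement and in random order. For smaller samples, let $F_z$ be the distribution function of the constant $1$. The signed average of $F_z$ need not be a distribution function, so we project it onto the set of such functions.

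> **Algorithm 1** (Signed rejection sampling)
>
> **Input:** data $X_1,\dots,X_n$, kernel $K$, statistic $T$ of $k$ observations, $\epsilon\in(0,1)$.
>
> 1. Set $p=(1+\epsilon)k/n$.
> 2. For $t\in[0,1]$, let $\tilde F(t)$ be the signed average (4) of $z\mapsto F_z(t)$.
> 3. Let $F^*$ be the projection of $\tilde F$ in $L^2[0,1]$ onto the non-decreasing functions with values in $[0,1]$.
> 4. Return $T^*$, drawn from the distribution on $[0,1]$ determined by $F^*$.

The sum (5) has $2^n$ terms, but it can sometimes be computed quickly. Suppose that $g$ can be evaluated in one pass through the sorted data with $s$ possible internal states. Propagating a signed distribution over the states gives $\tilde g$ in $O(ns)$ operations. This yields polynomial time for the Wilcoxon statistic, for example. For a black box, exponential cost is unavoidable by Theorem 4.

## 3 Theory

### 3.1 Finite-sample behaviour

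Let $Z_1^\circ,Z_2^\circ,\dots$ be iid from $Q$, and let $N\sim\mathrm{Bin}(n,p)$ be independent of them.

**Theorem 1** (Reweighting an arbitrary statistic). *Suppose that $\beta=0$, Condition 1 holds and $p\kappa\le1$. Then, for every bounded measurable $g$,*

$$\mathbb E\,\tilde g=\mathbb E\,g(Z_1^\circ,\dots,Z_N^\circ),\qquad \operatorname{var}\tilde g\le p\kappa\,\operatorname{var}g(Z_1^\circ,\dots,Z_N^\circ).$$

For the IPW kernel, truncation extends this to square-integrable $g$. Applying it coordinatewise extends it to estimators with values in a separable Hilbert space. Each such estimator therefore has a weighted version whose mean squared error is no larger.

Taking $p=1/C$ shows that two runs of a test after ordinary rejection sampling have correlation at most $\kappa/C$. Guo and Shah (2023, Example 1) identify small correlation as the source of the gain from aggregation.

**Corollary 1** (Arbitrary tests). *In the setting of Theorem 1, let $g$ be the rejection probability of a test that errs with probability $a$ on $Z_1^\circ,\dots,Z_N^\circ$. The non-randomised test that rejects when $\tilde g>1/2$ errs with probability at most $4a$. If $p\kappa\le1/9$ and $a\le1/4$, it errs with probability at most $a$.*

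This covers both types of error and assumes nothing about the test, but it loses a constant factor. We now remove that factor.

### 3.2 Level and power

Write $d_W(F,G)=\int_0^1|F-G|$ for the Wasserstein distance. For random variables, $d_W$ denotes the distance between their laws. Let $Z^\circ_{-i}$ be $(Z_1^\circ,\dots,Z_{k+1}^\circ)$ with entry $i$ removed, and define

$$\Delta=\mathbb E\max_{i,j\le k+1}d_W\big(F_{Z^\circ_{-i}},F_{Z^\circ_{-j}}\big).$$

For a symmetric, non-randomised statistic, $\Delta$ is the expected range of the leave-one-out values. It depends only on $T$ and $Q$.

**Theorem 2** (Transfer of distributions). *Suppose that Conditions 1 and 2 hold and $1\le k\le(1-\epsilon)n/\kappa$. There are $c_1,c_2>0$, depending only on $\epsilon$ and $M$, such that for every statistic $T$ the output of Algorithm 1 satisfies*

$$d_W\big(T^*,\ T(Z_1^\circ,\dots,Z_k^\circ)\big)\le c_1\big\{(\Delta+k^{-1})^{c_2}+\sqrt k\,\beta\big\}.$$

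Call the right-hand side $d$. An optimal coupling and Markov's inequality give, for every $\alpha$,

$$Q^k(T\le\alpha-\sqrt d)-\sqrt d\ \le\ \mathbb P(T^*\le\alpha)\ \le\ Q^k(T\le\alpha+\sqrt d)+\sqrt d. \tag{6}$$

Suppose that $k\to\infty$, and that $\Delta\to0$ and $\sqrt k\beta\to0$ uniformly over a class of distributions with common $M$. If $T$ is a uniformly asymptotically valid p-value, then so is $T^*$. Along any sequence of alternatives under which $T$ has a limit law, $T^*$ has the same limit law. The sample space, the statistic and $\kappa$ may all change with $n$.

No rate is required of $\Delta$. It tends to zero for a fixed Lipschitz transformation of any of the following:

- a standardised sum of square-integrable terms;
- the Kolmogorov–Smirnov statistic scaled by $\sqrt k$;
- the dip statistic scaled by $k^{3/5}$.

Repeated draws from $F^*$ are exchangeable and have the same limiting null distribution as $T$. They can therefore be aggregated by the method of Guo and Shah (2023), under that paper's stability assumption on the aggregate.

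### 3.3 Optimality

The constant in Theorem 2 is sharp at each fixed $P$ of the following kinds.

**Theorem 3** (The limit for all methods). *Fix $P$ with bounded weights, and let $\kappa$ be the design effect of $K$. Consider either of the following settings.*

*(a) $K$ is the IPW kernel, $Q$ has no atoms, and the model consists of all $P'$ with $P'r=1$.*

*(b) $K$ is the augmented kernel, $\kappa>1$, and the model consists of all laws with propensity $\pi$.*

*Suppose that $k/n\to\gamma\in(1/\kappa,\infty)$. Then there are laws $P_n$ in the model, with targets $Q_n$, and a z-test with bounded summands and asymptotic level $\alpha$ under $Q$, with the following property. Its limiting power on $k$ observations from $Q_n$ strictly exceeds that of every asymptotically level $\alpha$ test of $P$ against $P_n$ on $n$ observations.*

The next result shows that ordinary resampling cannot attain this limit.

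**Theorem 4** (The limit for resampling). *Fix $C>1$ and $\epsilon>0$, and let $(1+\epsilon)n/C\le k\le n$. There are $c>0$ and, for each $n$, a finite family of laws $P_h$ and statistics $T_h$ with the following properties.*

*(i) The laws share a known weight function $r\le C$, and their design effects are at most $3$.*

*(ii) Under its target, $T_h$ is asymptotically uniform and has $\Delta=O(k^{-1/2})$.*

*(iii) Consider any procedure that sees $n$ observations and accesses the statistic $T$ only by evaluating it on at most $e^{cn}$ adaptively chosen samples of size $k$. For some $h$ and some $T\in\{T_h,0\}$, its output under $P_h$ is at $d_W$-distance at least $1/4-o(1)$ from the target law of $T$.*

For large $C$, Algorithm 1 handles this family with $k=\lfloor n/4\rfloor$, while resampling stops at $n/C$. Finally, some restriction on influential observations is necessary.

**Proposition 1.** *There are two sequences of laws with weights at most $16$ and $\kappa=2$, and a statistic of $k=\lfloor n/4\rfloor$ observations, whose distribution no procedure reproduces asymptotically under both sequences.*

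## 4 Applications

### 4.1 Testing generalised conditional independence

Consider the trial studied by Guo and Shah (2023, §4.2), with treatments $A_1,A_2$, intermediate outcome $L$ and final outcome $Y$. If $A_1$ has no direct effect on $Y$, then $A_1$ and $Y$ are independent after reweighting by $q(A_2)/\pi(A_2\mid A_1,L)$. In our notation, $H=(A_1,L)$, $A=A_2$ and $Z=(A_1,Y)$.

Let $\varphi$ and $\psi$ be feature maps into unit balls of Hilbert spaces. For a sample $(a_i,y_i)_{i\le k}$ and a permutation $\sigma$, put

$$S_\sigma=\sqrt k\,\Big\|\frac1k\sum_i\varphi(a_i)\otimes\psi(y_{\sigma(i)})-\bar\varphi\otimes\bar\psi\Big\|,\qquad T=\frac1{k!}\sum_\sigma\big[1+k^{1/4}(S_\sigma-S_{\rm id})\big]_0^1 .$$

Here bars denote sample means and $[\,\cdot\,]_0^1$ denotes clipping to $[0,1]$. This $T$ is a smoothed permutation p-value for a kernel independence test. It is at least the usual permutation p-value, so it is valid.

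Replacing one observation changes each $S_\sigma$ by at most $8/\sqrt k$. Hence $\Delta\le16k^{-1/4}$ for every $Q$. By (6), $T^*$ has uniform asymptotic level over all null trials satisfying Conditions 1 and 2, whatever the features and the dimension of $Y$. In the sense of (6), its power is that of $T$ in a completely randomised trial with $k=\lfloor(1-\epsilon)n/\kappa\rfloor$ patients.

### 4.2 Estimated weights

Let $\hat K$ be the kernel (3) with $r$ and $m$ replaced by estimates $\hat r\ge0$ and $\hat m$ from an independent sample, where $\hat m$ is a conditional distribution. Holding the estimates fixed, define

$$e_r^2=P(\hat r-r)^2,\qquad e_m^2=\mathbb E_P\int\Big\{\frac{d(\hat m-m)(\cdot\mid H,A)}{dQ}\Big\}^2dQ .$$

**Corollary 2** (Double robustness for general statistics). *Suppose that $r$, $\hat r$, $dm/dQ$ and $d\hat m/dQ$ are bounded by a constant. Suppose also that*

$$e_r+e_m=o_p(1),\qquad e_re_m=o_p(n^{-1/2}).$$

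*Let $\kappa$ be the design effect of the true augmented kernel. If $k\to\infty$, $\limsup k\kappa/n<1-\epsilon$ and $\Delta\to0$, then Algorithm 1 run with $\hat K$ satisfies $d_W\big(T^*,T(Z_1^\circ,\dots,Z_k^\circ)\big)\to0$.*

Errors of order $o_p(n^{-1/4})$ in both estimates suffice. A product-rate condition of the kind familiar for treatment effects thus covers general tests, at a sample size that Theorem 3(b) shows to be optimal when $\kappa>1$.

### 4.3 Minimax testing

Suppose that $\beta=0$ and Condition 1 holds throughout the null and the alternative. Corollary 1 shows that a testing problem solvable with $k$ observations from $Q$ is solvable with $O(\kappa k)$ observations from $P$.

For local problems, even the exact minimax risk transfers, with no assumption on the tests. Let $\mathcal R_n$ be the minimax sum of the two error probabilities given $n$ observations from $P$. Let $\mathcal R_k^\circ$ be its counterpart given $k$ observations from $Q$.

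**Corollary 3.** *Suppose that the null and alternative classes are dominated, and that their members satisfy $\beta=0$ and Conditions 1 and 2 with common $\kappa$ and fixed $M$. Suppose that all their targets satisfy $|\log dQ/d\nu_n|\le\eta_n$ for some distribution $\nu_n$, where $0<\eta_n\to0$. If $k\to\infty$ and $k\le(1-\epsilon)n/\kappa$, then $\mathcal R_n\le\mathcal R_k^\circ+o(1)$.*

## 5 Discussion

A reweighted sample has two effective sizes. It supplies $n/C$ observations that can be handed to a black box. It supports the inferences available from $n/\kappa$ observations, provided that none of them is individually decisive.

Our results have three main limitations.

- The analyst needs an upper bound on $\kappa$. As a supremum over $z$, this may be infinite even when $\mathbb E_P r^2$ is finite.
- The exponent $c_2$ obtained below is small, and we have not studied finite-sample accuracy numerically.
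- Efficient computation must exploit the structure of the statistic, by Theorem 4. It would be useful to know which statistics allow this, and in particular whether the kernel test of Section 4.1 does.

## Appendix A: Proofs of theoretical results

**Notation.** Let $\mu=pQ+(1-p)\delta_*$ and $\xi=(\xi_1,\dots,\xi_n)\sim\mu^n$. Deleting the stars from $\xi$ leaves a copy of $(Z_1^\circ,\dots,Z_N^\circ)$. Norms of functions on $\mathcal Y$ or $\mathcal Y^n$ refer to $\mu$ or $\mu^n$. We write $x_+$ and $x_-$ for the positive and negative parts of $x$.

For signed measures $W=(W_1,\dots,W_n)$ of total mass one, write $g(W)=\int g\,d(W_1\otimes\dots\otimes W_n)$. Let $E_i$ integrate coordinate $i$ against $\mu$, and let $D_i=I-E_i$. Define

$$g_S=\prod_{i\in S}D_i\prod_{i\notin S}E_i\,g,\qquad g^{=j}=\sum_{|S|=j}g_S,\qquad R_tg=\prod_i(E_i+tD_i)g=\sum_jt^jg^{=j}.$$

Then $(R_tg)(W)=g(\mu+t(W-\mu))$, with the operation applied to each coordinate. For $t\in[0,1]$, the operator $R_t$ preserves positivity and means.

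### A.1 Finite-sample bounds

**Proof of Theorem 1.** For bounded $f$ on $\mathcal Y$, put $f_0=f|_{\mathcal Z}-f(*)$. Then $V_if=f(*)+pKf_0(X_i)$, which has mean $\mu f$. For any $\rho\in[p\kappa,1]$,

$$\operatorname{var}(V_if)=p^2P(Kf_0)^2-p^2(Qf_0)^2\le\rho\{pQf_0^2-p^2(Qf_0)^2\}=\rho\operatorname{var}_\mu f. \tag{7}$$

In particular, $\mathbb E(V_if)^2\le\mu f^2$. Apply this to one coordinate at a time, holding the others fixed. Fubini's theorem gives

$$\|g(V)\|_2\le\|g\|_2. \tag{8}$$

We may now assume that $\mathcal Y$ is finite. Indeed, $g$ is the $L^2$ limit of its conditional expectations on products of finite partitions of $\mathcal Y$, and by (8) the signed averages converge too. Cells of $\mu$-measure zero have $V_i$-mass zero almost surely, and can be removed.

The variable $g_S(V)$ depends only on $(V_i)_{i\in S}$, and integrating out any one of these gives zero. The variables $g_S(V)$ are therefore orthogonal, and $\mathbb Eg(V)=g_\emptyset=\mathbb Eg(\xi)$. Applying (7) in each coordinate of $S$ gives $\mathbb Eg_S(V)^2\le\rho^{|S|}\|g_S\|_2^2$. Take $\rho=p\kappa$ and sum over $S\ne\emptyset$. ∎

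The same argument shows that $\|g(W)\|_2=\|g\|_2$ whenever the $W_i$ are independent and have the same mean and covariance as $\delta_{\xi_i}$.

**Proof of Corollary 1.** Put $e=g$ under the null and $e=1-g$ under the alternative. An error implies $\tilde e\ge1/2$. By (8), $\mathbb E\tilde e^2\le a$, so Markov's inequality gives the first claim. For the second, $\tilde e$ has mean $a$ and variance $v\le a(1-a)/9$, while $1/2-a\ge(1-a)/3$. Cantelli's inequality bounds the error probability by $v/\{v+(1-a)^2/9\}\le a$. ∎

### A.2 Signed averages are nearly positive

**Lemma A.1.** *Let $\mathcal Y$ be finite. Let $W_1,\dots,W_n$ be independent random signed measures with total mass one and mean $\mu$. Suppose that, for some $B\ge1$ and every $u$ with $\mu u=0$,*

$$\|W_iu\|_2\le\|u\|_2,\qquad\|W_iu\|_4\le B\|u\|_4 .$$

*Then $\|f^{=j}(W)\|_4\le(4B)^j\|f\|_4$ for every $f$ on $\mathcal Y^n$ and every $j$.*

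**Proof.** The hypotheses extend to complex $u$ with the same constants: apply them to $\operatorname{Re}(e^{\mathrm i\vartheta}u)$ and average the second or fourth powers over $\vartheta$. For complex numbers $a$ and $u$,

$$|a+u|^4=|a|^4+4|a|^2\operatorname{Re}(\bar au)+\Gamma,\qquad \Gamma=2|a|^2|u|^2+\{2\operatorname{Re}(\bar au)+|u|^2\}^2 .$$

The inequalities $y^2/5-x^2/4\le(x+y)^2\le2x^2+2y^2$ give

$$|a|^2|u|^2+|u|^4/5\ \le\ \Gamma\ \le\ 10|a|^2|u|^2+2|u|^4 .$$

Now let $u$ be a centred function, and let $t$ be complex with $|t|=1/(4B)$. Since $W_iu$ is centred,

$$\mathbb E|a+tW_iu|^4\le|a|^4+\tfrac{10}{16}|a|^2\|u\|_2^2+\tfrac2{256}\|u\|_4^4\le\|a+u\|_4^4 .$$

Thus integration against $\mu+t(W_i-\mu)$ is a contraction on complex $L^4$. Applying this in each coordinate gives $\|\sum_jt^jf^{=j}(W)\|_4\le\|f\|_4$. Cauchy's formula on the circle $|t|=1/(4B)$ completes the proof. ∎

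**Proposition A.1** (Positivity). *Let $V_1,\dots,V_n$ be independent random signed measures on $\mathcal Y$ with total mass one and mean $\mu$. Suppose that, for some $\rho\in(0,1)$ and $M_0\ge1$ and all bounded $f$,*

$$\operatorname{var}(V_if)\le\rho\operatorname{var}_\mu f,\qquad\|V_if\|_4\le M_0\|f\|_4 .$$

*Put $s=\sqrt\rho$, $b=24M_0$ and $c_0=\log(1/s)/\{6\log(b/s)\}$. Then every measurable $g:\mathcal Y^n\to[0,1]$ satisfies*

$$\mathbb E\,g(V)_-\le2\,\iota^{c_0},\qquad\text{where }\ \iota=\iota(g)=\mathbb E\max_i|D_ig(\xi)| .$$

**Proof.** Conditioning on a product of partitions commutes with each $D_i$, so it does not increase $\iota$. As before, we may take $\mathcal Y$ finite. We may also assume $\iota>0$, since otherwise $g$ is constant.

*Step 1: restoring the missing variance.* The quadratic form $\operatorname{var}_\mu f-\rho^{-1}\operatorname{var}(V_if)$ is non-negative and vanishes on constants. Let $G_i$ be a centred Gaussian signed measure with this covariance, independent of everything else. It has total mass zero. Set

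$$U_i=\mu+(V_i-\mu)/s+G_i .$$

Then $U_i$ has the same mean and covariance as $\delta_{\xi_i}$. Since $\|G_iu\|_4=3^{1/4}\|G_iu\|_2\le2\|u\|_4$, both $U_i$ and $\delta_{\xi_i}$ satisfy the hypotheses of Lemma A.1 with $B=M_0/s+2$.

We have $(R_sg)(U)=g(V+sG)$. By multilinearity, its conditional mean given $V$ is $g(V)$. Jensen's inequality yields

$$\mathbb E\,g(V)_-\le\mathbb E\,(R_sg)(U)_- . \tag{9}$$

*Step 2: truncation.* Fix an integer $d\ge0$ and put $h=\sum_{j\le d}s^jg^{=j}$. Since $\operatorname{var}g(\xi)\le1/4$, the difference $R_sg-h$ has $L^2$ norm at most $s^{d+1}/2$, whether evaluated at $U$ or at $\xi$. Also $R_sg\ge0$ on $\mathcal Y^n$. Hence

$$\mathbb E\,(R_sg)(U)_-\le s^{d+1}+\mathbb E\,h(U)_--\mathbb E\,h(\xi)_- . \tag{10}$$

*Step 3: fourth moments of the differences.* Fix $y\in\mathcal Y^n$. For $\tau$ uniform on $\{-1,1\}^n$, put

$$\Psi(\tau)=\Big(\prod_{i:\tau_i=-1}E_i\Big)g(y)\in[0,1].$$

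Then $\mathbb E\{\tau_i\Psi(\tau)\}=D_iR_{1/2}g(y)$. Bessel's inequality gives

$$\sum_i\{D_iR_{1/2}g(y)\}^2\le\operatorname{var}\Psi\le1/4 .$$

Moreover, $\max_i|D_iR_{1/2}g|\le R_{1/2}\max_i|D_ig|\le1$. Combining these bounds and taking expectations,

$$\sum_i\|D_iR_{1/2}g\|_4^4\le\iota/4. \tag{11}$$

Let $W^{(i)}=(U_1,\dots,U_i,\delta_{\xi_{i+1}},\dots,\delta_{\xi_n})$. We have $D_ih=\sum_{j=1}^d(2s)^j(D_iR_{1/2}g)^{=j}$ and $8sB\le b$. Lemma A.1 therefore gives

$$\|(D_ih)(W^{(i)})\|_4\le2b^d\|D_iR_{1/2}g\|_4 .$$

In addition,

$$\sum_i\|(D_ih)(W^{(i)})\|_2^2=\sum_jj\|h^{=j}\|_2^2\le d/4 .$$

Put $\sigma=b^d\iota^{1/6}$. The Cauchy–Schwarz inequality and (11) imply

$$\sum_i\mathbb E|(D_ih)(W^{(i)})|^3\le(d/4)^{1/2}(4b^{4d}\iota)^{1/2}\le\sigma^3. \tag{12}$$

The same bound holds with $W^{(i-1)}$ in place of $W^{(i)}$.

*Step 4: replacement.* Let $\phi(x)=\mathbb E(x+\sigma\zeta)_-$, where $\zeta$ is standard normal. Then $0\le\phi(x)-x_-\le\sigma/2$ and $|\phi'''|\le1/(4\sigma^2)$.

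Write $h=E_ih+D_ih$. The first term takes the same value at $W^{(i)}$ and $W^{(i-1)}$. Given the other coordinates, the second term has mean zero and the same variance at both. Expand $\phi$ to second order around the first term, and sum over $i$. By (12),

$$|\mathbb E\phi(h(U))-\mathbb E\phi(h(\xi))|\le\frac1{24\sigma^2}\cdot2\sigma^3=\frac{\sigma}{12}.$$

Together with (9) and (10), this gives

$$\mathbb E\,g(V)_-\le s^{d+1}+b^d\iota^{1/6}.$$

Take $d=\lfloor x\rfloor$, where $x=\log(1/\iota)/\{6\log(b/s)\}$. Each term is then at most $s^x=\iota^{c_0}$. ∎

### A.3 Proof of Theorem 2

Put $\rho=1-\epsilon^2/2$ and $\Delta'=\Delta+2/(\epsilon^2k)$. Since $d_W\le1$, we may assume that $\Delta'\le1$ and $\sqrt k\beta\le\epsilon^2/6$. We have $p\le p\kappa\le1-\epsilon^2$. Chebyshev's inequality gives $\mathbb P(N\le k)\le2/(\epsilon^2k)$.

*Step 1: removing the bias.* The kernel $K^0=K-(PK-Q)$ is unbiased. It satisfies Condition 1 with constant $(1+\beta)^2\kappa$, which is at most $\rho/p$. The corresponding measures $V_i^0$ therefore satisfy (7).

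Next, Condition 2 gives $\|K^0f_0\|_{L^4(P)}\le2M\kappa^{3/4}\|f_0\|_{L^4(Q)}$. Also $|f(*)|\le(1-p)^{-1/4}\|f\|_4$. It follows that

$$\|V_i^0f\|_4\le|f(*)|+2M\|f-f(*)\|_4\le M_0\|f\|_4,\qquad M_0=5M(1-\rho)^{-1/4}.$$

So Proposition A.1 applies to $V^0$, with $c_0\in(0,1)$ depending only on $\epsilon$ and $M$.

Write $V_i=V_i^0+\ell$, where $\ell f=p(PK-Q)f_0$. Since $\operatorname{var}_\mu f\ge p(1-p)Qf_0^2$, we have

$$|\ell f|^2\le\lambda^2\operatorname{var}_\mu f,\qquad \lambda^2=p\beta^2/(1-\rho).$$

Let $\theta$ be complex, and let $f=a+u$ be complex-valued with $\mu u=0$. By the Cauchy–Schwarz inequality,

$$\mathbb E|(V_i^0+\theta\ell)f|^2\le(|a|+|\theta|\lambda\|u\|_2)^2+\rho\|u\|_2^2\le\Big(1+\frac{|\theta|^2\lambda^2}{1-\rho}\Big)\|f\|_2^2 .$$

Put $\chi^2=n\lambda^2/(1-\rho)$, so that $\chi\le3\sqrt k\beta/\epsilon^2\le1/2$. Applying the last display in every coordinate gives

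$$\|g(V^0+\theta\ell)\|_2\le e^{|\theta|^2\chi^2/2}\|g\|_2 .$$

If $\chi>0$, Cauchy's formula on $|\theta|=1/\chi$ bounds the norm of the coefficient of $\theta^j$ by $e^{1/2}\chi^j\|g\|_2$. Summing over $j\ge1$ gives

$$\|g(V)-g(V^0)\|_2\le4\chi\|g\|_2. \tag{13}$$

This also holds trivially if $\chi=0$.

*Step 2: bounding the influences.* Fix an integer $J\ge1$. The functions $\psi_j(t)=(1-|Jt-j|)_+$, for $j=0,\dots,J$, are $J$-Lipschitz and sum to one on $[0,1]$. Put $g_j(z)=\int\psi_j\,dF_z$. Fix $j$, and let $\omega(z)$ be the largest change in $g_j$ caused by deleting one point of the sample $z$, with $\omega(\emptyset)=0$.

Suppose that $z$ has at least $k+1$ points. Fix a point $i$, and choose a uniformly random subsample $I$ of size $k+1$.

- Deleting a random point of $I$ gives a uniform $k$-subsample of $z$.
- Deleting $i$ if $i\in I$, and a random point otherwise, gives a uniform $k$-subsample of $z\setminus i$.

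This coupling shows that

$$\omega(z)\le J\,\mathbb E_I\max_{l,l'\in I}d_W(F_{z_{I\setminus l}},F_{z_{I\setminus l'}}).$$

Now let $z$ be the sample formed from $\xi$, and let $z^+$ be $z$ with an independent $Z'\sim Q$ appended. Both $\mathbb E\omega(z)$ and $\mathbb E\omega(z^+)$ are at most $J\Delta+\mathbb P(N\le k)\le J\Delta'$.

Replacing $\xi_i$ by $*$ changes $g_j$ by at most $\omega(z)$. Replacing it by $Z'$ changes $g_j$ by at most $2\omega(z^+)$, as is seen by comparing both samples with $z^+$. Neither bound depends on $i$, so $\iota(g_j)\le2J\Delta'$. With $a_j=g_j(V^0)$, Proposition A.1 gives

$$\mathbb E\sum_j(a_j)_-\le2(J+1)(2J\Delta')^{c_0}\le8J^2\Delta'^{\,c_0}. \tag{14}$$

*Step 3: the projection changes little.* In this step, $\|\cdot\|$ is the norm of $L^2[0,1]$. Let $\mathcal C$ be the closed convex set in line 3 of Algorithm 1, and let $\tilde F^0$ be the signed average of $F_z$ under $V^0$.

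Put $F_z^J(t)=\sum_{j\le Jt}g_j(z)$. This distribution arises from $F_z$ by random rounding to a neighbouring grid point. Hence

$$\|F_z-F_z^J\|^2\le d_W(F_z,F_z^J)\le1/J .$$

Its signed average under $V^0$ is $\tilde F^J(t)=\sum_{j\le Jt}a_j$. By (8) and Fubini's theorem, $\mathbb E\|\tilde F^0-\tilde F^J\|^2\le1/J$.

Let $\Sigma=\sum_j(a_j)_-$. Since $\sum_ja_j=1$, the numbers $(a_j)_+/(1+\Sigma)$ form a probability vector. Its partial sums differ from those of $(a_j)$ by at most $\Sigma$, so $\operatorname{dist}(\tilde F^J,\mathcal C)\le\Sigma$. Take $J=\lceil\Delta'^{-2c_0/5}\rceil$. By (14),

$$\mathbb E\operatorname{dist}(\tilde F^0,\mathcal C)\le J^{-1/2}+8J^2\Delta'^{\,c_0}\le33\,\Delta'^{\,c_0/5}.$$

Projection onto $\mathcal C$ is 1-Lipschitz, and (13) gives $\mathbb E\|\tilde F-\tilde F^0\|\le4\chi$. Therefore

$$\mathbb E\|F^*-\tilde F^0\|\le4\chi+33\,\Delta'^{\,c_0/5}.$$

The distribution function of $T^*$ is $\mathbb EF^*$. By Theorem 1, $\mathbb E\tilde F^0$ is uniformly within $\mathbb P(N<k)$ of the distribution function of $T$ under $Q^k$. We conclude that

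$$d_W\big(T^*,T(Z_1^\circ,\dots,Z_k^\circ)\big)\le12\sqrt k\,\beta/\epsilon^2+34\,\Delta'^{\,c_0/5}. \qquad ∎$$

### A.4 Proofs of optimality results

**Proof of Theorem 3.** We first find a bounded $f$ with $Qf=0$, $Qf^2=1$ and $v:=P(Kf)^2>1/\gamma$, such that $dP_t=(1+tKf)\,dP$ lies in the model for small $t$.

In case (a), let $\kappa(z)$ be the ratio in (1), so that $P(Kf)^2=Q\{\kappa(\cdot)f^2\}$. The set $\{z:\kappa(z)>1/\gamma\}$ has positive $Q$-measure and no atoms. It therefore supports a non-zero bounded $f$ satisfying the two linear constraints $Qf=Q\{\kappa(\cdot)f\}=0$, which we normalise. The second constraint gives $P_tr=1$.

In case (b), $K1=1$. Hence $P\{K(a+f)\}^2=a^2+P(Kf)^2$ when $Qf=0$. Since $\kappa>1$, the supremum defining $\kappa$ is approached by centred functions, which provides $f$. Also $\mathbb E(Kf\mid H,A)$ depends only on $H$, so $P_t$ has propensity $\pi$.

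In both cases $K$ remains unbiased under $P_t$. Thus its target $Q_t$ satisfies $Q_tf=P_tKf=tv$ and $Q_tf^2\to1$. Let $P_n$ be the law with $t=n^{-1/2}$. Under its target, $k^{-1/2}\sum_{i\le k}f(Z_i^\circ)$ converges to $\mathcal N(\sqrt\gamma\,v,1)$. The one-sided z-test has limiting power $\Phi(\sqrt\gamma\,v-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

The family $P_t$ is locally asymptotically normal with information $v$. By the Neyman–Pearson lemma, every competing test has limiting power at most $\Phi(\sqrt v-z_\alpha)$. This is strictly smaller, because $\gamma v>1$. ∎

**Proof of Theorem 4.** Let $\mathcal Z=\{1,\dots,n^3\}\times\{0,1\}$. For $h\in\{0,1\}^{n^3}$, let $B_h=\{(j,h_j):j\le n^3\}$. Under $P_h$, an observation $X=(Z,r)$ is of one of two kinds.

- With probability $C^{-2}$ it is *heavy*: $r=C$ and $Z$ is uniform on $B_h$.
- Otherwise, $r=C/(C+1)$ and $Z$ is uniform on $\mathcal Z$.

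The target is $Q_h=(1-1/C)\,\mathrm{unif}(\mathcal Z)+C^{-1}\mathrm{unif}(B_h)$. The ratio in (1) is at most $3/(1+1/C)$ on $B_h$ and less than one elsewhere. This proves (i).

Put $\theta=Q_h(B_h)=(1+1/C)/2$ and $\eta=\epsilon/(6C^2)$. Then

$$k\theta\ge k/2+n/(2C^2)+3\eta n. \tag{15}$$

Let $N_h$ count the distinct points of $B_h$ in a sample of size $k$, and define

$$T_h=\Phi\Big(\frac{N_h-k\theta}{\sqrt{k\theta(1-\theta)}}\Big)\,\mathbb 1\{N_h>k\theta-\eta n\}.$$

Ties have probability $O(k^2/n^3)$ under $Q_h^k$, so $T_h$ is asymptotically uniform. Replacing one point changes $N_h$ by at most one, and the jump of $T_h$ at the cut-off is exponentially small. This proves (ii).

For (iii), draw $h$ uniformly, and run the procedure on data from $P_h$ with the statistic $0$. Condition on the data and on the procedure's randomness, which fixes all its queries. Let $u$ be the number of heavy observations. These reveal at most $u$ bits of $h$, and the other bits remain independent and fair.

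For each query, $N_h$ is thus a sum of at most $k$ independent indicators, one for each index $j$ present. Its conditional mean is at most $(k+u)/2$. With probability tending to one, $u\le n/C^2+2\eta n$. On that event, (15) and Hoeffding's inequality show that $T_h\neq0$ at a given query with probability at most $e^{-2\eta^2n}$.

Take $c=\eta^2$. A union bound shows that, with probability $1-o(1)$, $T_h$ vanishes at every query. The same is then true for some fixed $h$. For that $h$, the outputs for the statistics $T_h$ and $0$ agree with probability $1-o(1)$. We may clip the outputs to $[0,1]$, as this cannot increase their errors. The two target laws are at distance $1/2-o(1)$, so the triangle inequality gives (iii). ∎

**Proof of Proposition 1.** Let $X=(Z,r)$. For $a\in\{0,0.01\}$, let $P_a$ put mass $4/n$ on $(1,1)$ and $a/n$ on $(1,16)$. Divide the remaining mass between $(0,0)$ and $(0,2)$ so that $P_ar=1$. The ratio in (1) is $2$ at $z=0$, and $(4+256a)/(4+16a)<2$ at $z=1$.

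Let $T$ indicate that none of its $k$ observations equals $1$. Its target mean tends to $e^{-1-4a}$, and the two limits differ by more than $0.014$.

The point $(1,16)$ appears in the data with probability at most $0.01$. After conditioning on its absence, the two laws of a single observation have squared Hellinger distance $O(n^{-2})$. The total variation distance between the two laws of the data is therefore at most $0.01+o(1)$. No $[0,1]$-valued output can match both target means. ∎

### A.5 Proofs for the applications

**Proof of Corollary 2.** Let $\Lambda\ge1$ be the common bound, and condition on the estimates. Iterated expectation gives

$$P\hat Kf-Qf=\mathbb E_P\{(\hat r-r)(m-\hat m)f\}.$$

Two applications of the Cauchy–Schwarz inequality yield $\beta\le e_re_m$. Next,

$$\hat K-K=(\hat r-r)(\delta_Z-m)-\hat r(\hat m-m)+\sum_aq(a)(\hat m-m)(\cdot\mid H,a).$$

As operators from $L^2(Q)$ to $L^2(P)$, the three terms have norms at most $\Lambda^{1/2}e_r$, $\Lambda e_m$ and $\Lambda^{1/2}e_m$. So $\hat K$ satisfies Condition 1 with constant $\kappa\{1+o_p(1)\}$.

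Jensen's inequality gives $\|\hat Kf\|_{L^4(P)}\le3\Lambda^{5/4}\|f\|_{L^4(Q)}$, which verifies Condition 2. By Theorem 2, the conditional Wasserstein distance tends to zero in probability. Since $d_W$ is bounded and convex, the unconditional distance tends to zero. ∎

**Proof of Corollary 3.** We use Le Cam's minimax theorem for tests (Kraft, 1955). For dominated classes, it states that $\mathcal R_n$ is the supremum, over pairs of finitely supported priors on the null and the alternative, of the smallest sum of average error probabilities.

Fix such a pair. Let $\ell_k$ be the log-likelihood ratio of the induced alternative and null mixtures of $Q^k$. Replacing one observation changes $\ell_k$ by at most $4\eta_n$. Hence $T=[\ell_k/\sqrt{\eta_n}]_0^1$ has $\Delta\le4\sqrt{\eta_n}$.

Used as a rejection probability, $T$ differs from the likelihood ratio test only where $0<\ell_k<\sqrt{\eta_n}$. Its sum of average errors is therefore at most $\mathcal R_k^\circ+e^{\sqrt{\eta_n}}-1$.

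Now reject with probability $T^*$. By Theorem 2, each average error changes by $o(1)$, uniformly in the priors. Taking the supremum over the priors completes the proof. ∎
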